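# Trek Separation for the Hessian Rank Constraint in Nonlinear Latent Variable Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The Hessian Rank Constraint (HRC) of Li et al. (2026) equates the rank of a cross-Hessian of the observed log-density with the size of a smallest latent separator, provided the conditional scores are affine in that separator and non-degenerate. We ask what this rank is when one knows only the causal graph and which of its mechanisms may be nonlinear or non-Gaussian. We determine the generic rank for every directed acyclic graph and every such set of mechanisms. These mechanisms act on the cross-Hessian exactly as selection bias acts on a Gaussian model, and the rank is a trek-separation number. For rank one we remove genericity. Under Gaussian measurement error, the rank is at most one if and only if the scores of one of the two groups lie on a line. For complete indicators, the affine derivative assumption is therefore necessary on one side, up to reparametrization. As an application, we characterize the latent conditional independences that the HRC test detects.

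## 1 Introduction

Rank constraints are a principal tool for learning causal structure among latent variables (Silva et al., 2006; Kummerfeld and Ramsey, 2016). In linear models their meaning is settled by the trek separation theorem, which reads the generic rank of any cross-covariance matrix from the graph (Sullivant et al., 2010). Its rank-one case is the tetrad representation theorem (Spirtes et al., 2000).

For nonlinear models, Spirtes (2013) showed that the covariance bound survives when the model is linear below the separating sets. Prashant et al. (2025) used the Jacobian of a conditional mean, assuming a low-dimensional sufficient statistic. Li et al. (2026) proposed the cross-Hessian of the log-density, whose rank is unchanged by invertible distortions of the observed variables. Their theorem assumes that the conditional scores of both groups are affine in the separator. These scores are obtained by integrating out other latent variables, so the assumption cannot be checked one mechanism at a time. They also make no genericity claim for unrestricted nonlinear models.

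This leaves a basic question: *which Hessian rank constraints does a nonlinear causal graph entail?* We let any chosen set of nodes have arbitrary smooth mechanisms, and keep the others linear Gaussian up to a change of scale. We then determine all polynomial constraints on the Hessian at a point (Theorem 1) and deduce a graphical formula for the rank (Theorem 2). The formula contains the trek separation theorem as the case with no arbitrary mechanism.

A generic formula does not rule out special nonlinear families with lower rank. For rank one and Gaussian measurement error, we characterize these as well (Theorem 3).

Finally, we apply the formula to the two-stage procedure of Li et al. The constraints that its clustering stage uses to accept pure triples survive arbitrary latent mechanisms. Its conditional-independence test generally does not, and Theorem 4 says exactly when it does.

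## 2 Preliminary

Let $\mathcal G$ be a directed acyclic graph (DAG) on $\mathcal V$, with a real variable $Y_v$ at each node. The *family* of $v$ is $F_v=\{v\}\cup\mathrm{Pa}(v)$. Fix disjoint observed groups $A,B$, and put $O=A\cup B$. We delete all nodes that are not ancestors of $O$, counting a node as its own ancestor. This does not change the density $p_O$. The nodes of $U=\mathcal V\setminus O$ are called *hidden*. The cross-Hessian is

$$
\mathbf H_{A,B}(a,b)=\frac{\partial^2\log p_O(a,b)}{\partial a\,\partial b^\top},
$$

and its rank as a function is its largest pointwise rank.

Fix a set $\mathcal N\subseteq\mathcal V$ of *free* nodes. A free node has an arbitrary conditional density $p_v(y_v\mid y_{\mathrm{Pa}(v)})$, subject to Assumption 1 below. Every other node is *linear*: it is a linear function of its parents plus independent, centered Gaussian noise. We collect the coefficients and noise variances of the linear nodes in $\theta$. Smooth invertible transformations of individual variables do not affect the rank, so post-nonlinear measurements such as $\exp(\beta L+\epsilon)$ count as linear.

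A *trek* from $u$ to $w$ is a pair of directed paths, possibly of length zero, from a common source to $u$ and to $w$. A pair $(C_1,C_2)$ *t-separates* $D_1$ from $D_2$ if every trek from $D_1$ to $D_2$ meets $C_1$ on its first path or $C_2$ on its second. Let $r_{\mathcal G}(D_1,D_2)$ be the least value of $|C_1|+|C_2|$ over such pairs. The sets $D_1,D_2$ may overlap.

We use two facts about linear Gaussian DAG models.

- **(F1)** The matrix $\operatorname{Cov}(Y_{D_1},Y_{D_2})$ has rank at most $r_{\mathcal G}(D_1,D_2)$, with equality for almost all parameters (Sullivant et al., 2010, Theorem 2.8).
- **(F2)** For almost all parameters, a partial covariance vanishes exactly when the corresponding d-separation holds (Spirtes et al., 2000, Theorem 3.2).

## 3 Characterizing the Cross-Hessian Rank

### 3.1 Constraints Entailed by the Graph

**Assumption 1 (Tempered Mechanisms).** Each free mechanism $p_v$ is positive and $C^2$. For every $k$ there are $C,m$ such that $p_v$ and its derivatives of order at most two are bounded by

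$$
C(1+|y_v|)^{-k}(1+|y_{\mathrm{Pa}(v)}|)^m .
$$

**Discussion:** This class is convex and contains the linear Gaussian mechanisms. Choosing the exponents $k$ in reverse topological order gives integrable bounds on products of mechanisms. We may therefore differentiate twice under integrals over hidden variables.

**Definition 1 (Blocks and Cores).** Delete from $\mathcal G$ every edge whose tail is in $O$. The connected components of the remaining graph are the *blocks*. The *core* of a block $c$ is

$$
W_c=\bigcup_{v\in c\cap\mathcal N}F_v ,
$$

where families are taken in $\mathcal G$. For a set $I$ of blocks, let $W_I=\bigcup_{c\in I}W_c$, and let $\bar I$ be the set of remaining blocks.

Define a Gaussian *reference model* $p^0$ by keeping $\theta$ and giving the free nodes linear mechanisms with parameters $\theta'$. In this model write $\mathbb E[Y\mid Y_O=x]=Ex$, and let $E_c$ consist of the rows of $E$ indexed by $W_c$. Put $H^0=\nabla^2\log p^0_O$ and

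$$
\mathcal H=\Big\{H^0+\sum_c E_c^\top P_cE_c:\ P_c\text{ symmetric}\Big\}.
$$

**Theorem 1 (Polynomial Constraints on the Hessian).** *Under Assumption 1:*

1. *For all $\theta,\theta'$, all free mechanisms and all $x$, we have $\nabla^2\log p_O(x)\in\mathcal H$.*
2. *For almost all $(\theta,\theta')$ and every $x_0$, a polynomial that vanishes at $\nabla^2\log p_O(x_0)$ for all choices of free mechanisms vanishes on $\mathcal H$.*

**Proof sketch and discussion.** Part 1 follows by integrating out each block. Part 2 says that distinct mechanisms in a block, however far apart, behave like one arbitrary function of the whole core. To prove it, we perturb pairs of mechanisms by Hermite polynomials of matching degree. Different degrees do not interfere, so arbitrarily many independent signals can pass through a single hidden variable. The full proof is in Appendix B.1.

Let $\mathcal G^+$ be obtained from $\mathcal G$ by adding, for each block $c$, a set $S_c$ of $|W_c|$ new sinks, each with parent set $W_c$. Put $S=\bigcup_cS_c$.

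**Theorem 2 (Trek Separation for the Cross-Hessian).** *Define*

$$
\rho(A,B)=\min_{I}\ r_{\mathcal G}\big(A\cup W_I,\ B\cup W_{\bar I}\big),
$$

*where $I$ ranges over all sets of blocks. Under Assumption 1:*

1. *Every model satisfies $\operatorname{rank}\mathbf H_{A,B}\le\rho(A,B)$.*
2. *For almost all $\theta$ and every $x_0$, there are free mechanisms $p_v^*$ with the following property. For any free mechanisms $p_v$, the model with mechanisms $(1-t)p_v+tp_v^*$ has $\operatorname{rank}\mathbf H_{A,B}(x_0)=\rho(A,B)$ for all but finitely many $t\in[0,1]$.*
3. *We have $\rho(A,B)=r_{\mathcal G^+}(A\cup S,B\cup S)-|S|$. This is the generic rank of $\operatorname{Cov}(Y_A,Y_B\mid Y_S)$ in the linear Gaussian model on $\mathcal G^+$.*

**Proof sketch and discussion.** Conditioning a Gaussian model on $Y_S$ produces an open subset of $\mathcal H$. Theorem 1 then transfers (F1) to the nonlinear model. See Appendix B.2.

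Part 2 is what we mean by *generic*: arbitrarily small contaminations attain the bound. Successive small contaminations do so for finitely many pairs $(A,B)$ at once. Part 3 identifies the free mechanisms with selection on the cores, and reduces the computation of $\rho$ to one minimum cut.

In a connected graph whose observed nodes are leaves, there is one block. Writing $W$ for its core,

$$
\rho(A,B)=\min\{r_{\mathcal G}(A,B\cup W),\ r_{\mathcal G}(A\cup W,B)\}. \tag{1}
$$

Thus all free families must lie on the same side of the separator. If every observed node is free, then $\rho=\min(|A|,|B|)$ and no rank constraint remains.

Table 1 gives examples. The smallest latent d-separator has size one in every row.

| Graph and groups | Free nodes | $\rho$ |
|---|---|---|
| $L\to X_1,\dots,X_4$; $A=\{X_1,X_2\}$, $B=\{X_3,X_4\}$ | $L,X_1,X_2$ | 1 |
| same | $X_1,X_3$ | 2 |
| $L_1\to L_2\to L_3$; $A$ measures $L_1,L_2$; $B$ measures $L_2,L_3$ | $L_1,L_2$ | 1 |
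| same | $L_3$ | 1 |
| same | $L_2,L_3$ | 2 |

*Table 1: Generic cross-Hessian ranks. Each group consists of two pure indicators.*

### 3.2 Rank One without Genericity

**Assumption 2 (Gaussian Measurement Error).** The observed vector is the sum of an arbitrary random vector and an independent, non-degenerate Gaussian vector.

**Discussion:** The Gaussian part may be arbitrarily small. This subsection uses neither Assumption 1 nor the division into free and linear nodes.

**Theorem 3 (Representation of Vanishing Hessian Tetrads).** *Under Assumption 2, $\operatorname{rank}\mathbf H_{A,B}\le1$ if and only if at least one of the following holds:*

- *for every $a$, the set $\{\nabla_a\log p_O(a,b):b\in\mathbb R^{|B|}\}$ lies on an affine line;*
- *for every $b$, the set $\{\nabla_b\log p_O(a,b):a\in\mathbb R^{|A|}\}$ lies on an affine line.*

**Proof sketch and discussion.** Rank one says that these sets are locally curves. The theorem says that one of the two families of curves is straight. We form a function $\Theta$ that measures the bending of both families. It extends to an entire function and, by a growth estimate, is a polynomial. A differential identity then forces $\Theta=0$. See Appendix B.3.

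Assumption 2 cannot be replaced by analyticity. On $\mathbb R^2\times\mathbb R^2$, the density with

$$
\log p=\text{const}-|a|^2-|b|^2-\frac{(a_2-b_2)^2}{e^{a_1}+e^{b_1}}
$$

has a rank-one cross-Hessian and satisfies neither alternative.

Call $B$ *complete* for a latent $Z$ if every bounded $g$ with $\mathbb E[g(Z)\mid Y_B]=0$ vanishes almost surely.

**Corollary 3.1 (Necessity of Affine Derivatives).** *Let $Y_i=\tilde Y_i+\epsilon_i$ for $i\in O$. Suppose the $\tilde Y_i$ are conditionally independent given $Z$, and the $\epsilon_i$ are non-degenerate Gaussians independent of each other and of $(Z,\tilde Y)$. Suppose also that $|A|,|B|\ge2$, both groups are complete for $Z$, and no $Y_i$ is independent of $Z$.*

*Then $\operatorname{rank}\mathbf H_{A,B}\le1$ if and only if one group, say $A$, admits a scalar function $\eta$ such that, for every $a$,*

$$
\nabla_a\log p_{A\mid Z}(a\mid Z)=\mathbf u(a)+\mathbf V(a)\,\eta(Z)\quad\text{almost surely}. \tag{2}
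$$

The proof is in Appendix B.4. Equation (2) is the affine derivative assumption of Li et al., imposed on one group and allowing a reparametrization of $Z$.

For example, let $Y_i=f_i(Z)+\epsilon_i$, where $Z$ is a random vector, the maps $f_A,f_B$ are injective, and no $f_i(Z)$ is constant. Both groups are complete, because Gaussian convolution is injective. The rank is then at most one exactly when $f_A(Z)$ or $f_B(Z)$ lies on a straight line. This holds at every positive noise level.

## 4 Application to Learning Latent Structure

Consider a pure measurement model in which each indicator is a linear leaf with one latent parent, possibly recorded on a distorted scale. Any subset of the latent nodes may be free. Every indicator then has an affine score in its own parent.

### 4.1 Locating Latent Variables

The clustering stage of Li et al. accepts a triple if, together with any fourth variable, it has rank one under all three splits into pairs. If the triple measures one latent $L$, then one side of each split, say $A$, consists of two indicators of $L$. The pair $(\{L\},\emptyset)$ t-separates $A$ from $B$ and all cores, so $\rho\le1$. These constraints hold for all latent mechanisms.

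### 4.2 Testing Conditional Independence among Latent Variables

To test $L_i\perp\!\!\!\perp L_j\mid Q$, the HRC-PC algorithm puts one indicator of $L_i$ in $A$, one of $L_j$ in $B$, and a separate indicator of each member of $Q$ in each group. It accepts if the rank is $q=|Q|$.

Let $\mathcal M$ be the moral graph of the ancestors of $\{L_i,L_j\}\cup Q$. Then $Q$ d-separates $L_i$ and $L_j$ exactly when it separates them in $\mathcal M$ (Lauritzen et al., 1990). Obtain $\mathcal M^*$ from $\mathcal M$ by completing each core to a clique. There is one core for each connected component.

**Theorem 4 (Independences Detected by HRC).** *The generic rank is $q$ if $Q$ separates $L_i$ from $L_j$ in $\mathcal M^*$, and is $q+1$ otherwise.*

**Corollary 4.1 (Scope of HRC-PC).** *For generic models and exact ranks:*

1. *If all latent nodes are free, the skeleton returned by HRC-PC joins two latents exactly when they have a common ancestor.*
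2. *If the latent DAG is a connected polytree, all HRC tests agree with d-separation if and only if the families of the free nodes are contained in a single family.*

The proofs are in Appendix B.5. In particular, HRC-PC returns the complete skeleton for a generic nonlinear chain. This is consistent with the correctness theorem of Li et al., whose affine derivative assumption fails for these tests even though it holds for every individual measurement.

## 5 Conclusion

We determined the generic rank of the cross-Hessian in every DAG with a prescribed set of arbitrary mechanisms. It is the cross-covariance rank of a linear Gaussian model under selection on the cores. Under Gaussian measurement error, we also characterized rank one without any genericity assumption. These results show which Hessian rank constraints can be relied on as exact identities in nonlinear latent causal discovery.

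## Appendix A: Related Works

### A.1 Rank constraints

Spirtes (2013) studied which covariance rank constraints a partially nonlinear graph entails. We ask the corresponding question for the cross-Hessian. Ying et al. (2025) obtained a different nonlinear tetrad constraint from bridge functions. Zero entries of the log-density Hessian are known to express conditional independence among observed variables; see, for example, Bruynooghe and Wynn (2011).

Rank constraints under linear selection were studied by Dai et al. (2025). The Gaussian rank formula in Theorem 2(3) is of their type and follows directly from (F1). Our contribution is that it also governs nonlinear models without selection. The factorization over blocks is the c-component factorization of Tian and Pearl (2002).

### A.2 Degenerate Monge–Ampère equations

For groups of size two, $\det\mathbf H_{A,B}=0$ is a complexified homogeneous Monge–Ampère equation. Our function $\Theta$ is built from the analogue of the twist of its foliation (Bedford and Kalka, 1977). Identity (8) parallels the curvature identities of Burns (1982). That theory obtains rigidity from parabolicity of the leaves (Kalka and Patrizio, 2015). We instead use the growth of an entire density, in the spirit of Cramér's theorem on Gaussian factors. The last step of Corollary 3.1 is the classical Darmois–Koopman–Pitman argument.

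## Appendix B: Proofs

### B.1 Proof of Theorem 1

In the reference model, let $\xi=Y-EY_O$ and $\Sigma=\operatorname{Cov}(\xi)$. The vector $\xi$ is independent of $Y_O$ and vanishes on $O$. All hidden members of $F_v$ lie in the block of $v$. Hence the conditional density of $Y_U$ factorizes over blocks, and the vectors $\xi_{W_c}$ are independent. For functions $\Phi_c$ of $y_{W_c}$, whenever the integrals converge absolutely,

$$
\int p^0(x,y_U)\prod_c\Phi_c\,dy_U=p_O^0(x)\prod_c\psi_c(x),\qquad \psi_c(x)=\mathbb E\,\Phi_c(E_cx+\xi_{W_c}). \tag{3}
$$

**Part 1.** Take $\Phi_c=\prod_{v\in c\cap\mathcal N}p_v/p_v^0$. Then $\psi_c$ is the ratio of $\int\prod_{v\in c}p_v\,dy_{c\cap U}$ to its reference counterpart, so it is positive and $C^2$. It depends only on $E_cx$. The Hessian of $\log\psi_c$ therefore annihilates $\ker E_c$, and so has the form $E_c^\top P_cE_c$.

**Part 2.** Almost every reference model has the following properties.

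- **(G1)** Every free node has a nonzero vector of total effects on $Y_O$.
- **(G2)** If $v\ne w$ are free nodes in one block, then $\Sigma_{F_v,F_w}\ne0$.

Property (G1) holds because every node is an ancestor of $O$. For (G2), both families contain a hidden node of the block. If these nodes coincide, their conditional variance is positive. Otherwise, join them by a path that uses no edge with tail in $O$. Every non-collider on it is hidden and every collider is an ancestor of $O$. The path is thus active given $O$, and (F2) applies.

Let $f$ be a polynomial as in the statement. For real functions $k=(k_v)_{v\in\mathcal N}$ satisfying the bounds of Assumption 1, let $j(k)=(j_0,j_1,j_2)$ be the value, gradient and Hessian at $x_0$ of

$$
\int\prod_{v\in\mathcal N}k_v\prod_{v\notin\mathcal N}p_v\,dy_U .
$$

The map $j$ is multilinear. The function

$$
\tilde f(j)=j_0^{2\deg f}\,f\big(j_2/j_0-j_1j_1^\top/j_0^2\big)
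$$

is a polynomial, and $\tilde f(j(k))=0$ whenever the $k_v$ are tempered mechanisms.

**Step 1: Remove positivity and normalization.** We show that

$$
\tilde f\big(j((\Phi_vp_v^0)_v)\big)=0\quad\text{for all polynomials }\Phi_v(y_{F_v}). \tag{4}
$$

By cutting off and using dominated convergence, it suffices to treat $\Phi_v\in C_c^\infty(\mathbb R^{F_v})$. Let $\varphi$ be the standard normal density. For $R\in\mathbb R^{\mathcal N}$, put

$$
\bar\Phi_v=\int\Phi_vp_v^0\,dy_v,\qquad k_v=\Phi_vp_v^0+(1-\bar\Phi_v)\,\varphi(y_v-R_v).
$$

Each $k_v$ integrates to one in $y_v$. Its absolute value is at most a constant times the mechanism $\bar p_v=\frac12\big(p_v^0+\varphi(y_v-R_v)\big)$. Thus $\bar p_v+t(k_v-\bar p_v)$ is a tempered mechanism for small $|t|$. Since $\tilde f\circ j$ is a polynomial in $t$ along this line, $\tilde f(j(k))=0$.

Expand $j(k)=\sum_{T\subseteq\mathcal N}j_T$, where $T$ records the nodes at which the second summand of $k_v$ is used. The term $j_\emptyset$ is the one in (4).

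For $T\ne\emptyset$, let $p^{T,R}$ be the reference model with the mechanism of each $v\in T$ replaced by $N(R_v,1)$. Its covariance does not depend on $R$, and its observed mean is a linear function $M_TR$. The last node of $T$ in a topological order has the same total effects as before. Hence $M_T\ne0$ by (G1).

Choose $R^*$ outside the kernels of all these maps, and put $R=\tau R^*$. The integrand of $j_T$ is $p^{T,R}$ times a fixed function that is bounded together with its first two derivatives. Under $p^{T,R}$, the conditional law of $Y_U$ at $x_0$ has fixed covariance and mean $O(1+\tau)$. Therefore

$$
|j_T|\le C(1+\tau)^2\,p_O^{T,R}(x_0)\longrightarrow0\qquad(\tau\to\infty).
$$

This proves (4).

**Step 2: Couple pairs of mechanisms.** Use the coordinates $z=y-Ex_0$. Define the Hermite (Wick) polynomials $h_{n,\alpha}$ by

$$
\sum_{n\ge0}\frac{t^n}{n!}h_{n,\alpha}(z)=\exp\big(t\,\alpha^\top z-\tfrac12t^2\alpha^\top\Sigma\alpha\big).
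$$

Each depends on $z$ only through $\alpha^\top z$. Taking expectations of the generating functions gives $\mathbb E\,h_{n,\alpha}(z+\xi)=(\alpha^\top z)^n$ and, with $s=\alpha^\top\Sigma\beta$,

$$
\mathbb E\,(h_{n,\alpha}h_{m,\beta})(z+\xi)=\sum_k\binom nk\binom mk k!\,s^k(\alpha^\top z)^{n-k}(\beta^\top z)^{m-k}. \tag{5}
$$

Modulo terms of degree at least three in $z$, expression (5) vanishes when $|n-m|\ge3$. When $n=m$, it reduces to a constant plus $n\,n!\,s^{n-1}(\alpha^\top z)(\beta^\top z)$.

Fix symmetric matrices $P_c$ and put $\Gamma(z)=\frac12\sum_cz_{W_c}^\top P_cz_{W_c}$. We can write

$$
\Gamma(z)=\sum_{v\in\mathcal N}\chi_v(z_{F_v})+\sum_{l=1}^{L}(\alpha_l^\top z)(\beta_l^\top z).
$$

Here each $\chi_v$ is a quadratic form. The vectors $\alpha_l,\beta_l$ are supported on the families of distinct free nodes $v_l,w_l$ in one block, and $s_l=\alpha_l^\top\Sigma\beta_l\ne0$. The last requirement can be met because, by (G2), pairs with $\alpha^\top\Sigma\beta\ne0$ are dense in $\mathbb R^{F_v}\times\mathbb R^{F_w}$. Their products therefore span the same space as all products.

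With $n_l=3l$, define

$$
\phi_v=\sum_{l:\,v_l=v}\frac{h_{n_l,\alpha_l}}{n_l\,n_l!\,s_l^{n_l-1}}+\sum_{l:\,w_l=v}h_{n_l,\beta_l},\qquad \Phi_v=1+\varepsilon\phi_v+\varepsilon^2\chi_v .
$$

By (5), modulo $\varepsilon^3$ and terms of degree at least three in $z$,

$$
\mathbb E\prod_v\Phi_v(z+\xi)=1+\varepsilon^2\big(\text{const}+\Gamma(z)\big).
$$

**Step 3: Conclude.** For small $\varepsilon$, the resulting function (3) is positive near $x_0$. Its log-Hessian there is

$$
H_\varepsilon=H^0+\varepsilon^2\sum_cE_c^\top P_cE_c+O(\varepsilon^3).
$$

By (3), $H_\varepsilon\in\mathcal H$. By (4), $f(H_\varepsilon)=0$.

If $f|_{\mathcal H}$ were nonzero, its expansion at $H^0$ would have a nonzero homogeneous part of lowest degree. Letting $\varepsilon\to0$ shows that this part vanishes at $\sum_cE_c^\top P_cE_c$. The $P_c$ were arbitrary, which is a contradiction. ∎

### B.2 Proof of Theorem 2

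**Part 3.** Write $S_I=\bigcup_{c\in I}S_c$. Suppose $(C_1,C_2)$ t-separates $A\cup W_I$ from $B\cup W_{\bar I}$ in $\mathcal G$. Then $(C_1\cup S_{\bar I},\,C_2\cup S_I)$ t-separates $A\cup S$ from $B\cup S$ in $\mathcal G^+$. Indeed, a trek not blocked at an endpoint runs from $A\cup S_I$ to $B\cup S_{\bar I}$. Removing its endpoints in $S$ leaves a trek blocked by $(C_1,C_2)$. Hence $r_{\mathcal G^+}(A\cup S,B\cup S)\le\rho+|S|$.

Conversely, let $(C_1,C_2)$ t-separate $A\cup S$ from $B\cup S$. Treks of length zero show that $S\subseteq C_1\cup C_2$. Put

$$
I_1=\{c:S_c\not\subseteq C_1\},\qquad I_2=\{c:S_c\subseteq C_1\cap C_2\},\qquad I=I_1\cup I_2 .
$$

Every $c\in\bar I$ has $S_c\not\subseteq C_2$. A trek in $\mathcal G$ from $A\cup W_{I_1}$ to $B\cup W_{\bar I}$ can therefore be prolonged, where needed, to new sinks that do not block it. So it must be blocked inside $\mathcal V$. It follows that

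$$
\big((C_1\cap\mathcal V)\cup W_{I_2},\ C_2\cap\mathcal V\big)
$$

t-separates $A\cup W_I$ from $B\cup W_{\bar I}$. Its size is at most $|C_1|+|C_2|-|S|$, because the sinks in $S_{I_2}$ were counted twice and $|W_{I_2}|\le|S_{I_2}|$. This proves the formula.

Finally, taking a Schur complement gives

$$
\operatorname{rank}\operatorname{Cov}(Y_A,Y_B\mid Y_S)=\operatorname{rank}\operatorname{Cov}(Y_{A\cup S},Y_{B\cup S})-|S| .
$$

By (F1), this rank is always at most $\rho$, and equals $\rho$ for almost all parameters.

**Parts 1 and 2.** Extend the reference model to a linear Gaussian model on $\mathcal G^+$. Conditioning on $Y_S=0$ multiplies $p^0$ by a constant and by factors $\Phi_c=\exp(-\frac12y_{W_c}^\top\Pi_cy_{W_c})$. The matrices $\Pi_c$ are positive definite for almost all new parameters, and all positive definite matrices occur. For such matrices, (3) gives

$$
-\operatorname{Cov}(Y_O\mid Y_S)^{-1}=H^0-\sum_cE_c^\top\big(\Pi_c^{-1}+\Sigma_{W_c,W_c}\big)^{-1}E_c .
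$$

These matrices fill a nonempty open subset of $\mathcal H$. By block inversion, a positive definite matrix on $A\cup B$ and its inverse have $(A,B)$ blocks of equal rank. Thus all minors of order $\rho+1$ of that block vanish on an open subset of $\mathcal H$, and hence on $\mathcal H$. Theorem 1(1) gives part 1.

By Fubini's theorem, for almost every $\theta$ we can choose $\theta'$ so that Theorem 1(2) applies and some minor $f$ of order $\rho$ of that block is nonzero on $\mathcal H$. Hence some mechanisms $p^*$ satisfy $\tilde f(j(p^*))\ne0$. The polynomial $t\mapsto\tilde f\big(j((1-t)p+tp^*)\big)$ is nonzero at $t=1$, so it has finitely many zeros. ∎

### B.3 Proof of Theorem 3

We use the following consequence of the lemma on the logarithmic derivative (Vitter, 1977). Let $m(r,g)$ be the average of $\log^+|g|$ over the sphere of radius $r$ in $\mathbb C^n$. If $g\not\equiv0$ is entire of finite order, then $m(r,\partial_kg/g)=O(\log r)$ as $r\to\infty$ outside a set of finite measure.

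**Lemma 1.** *Let $p(a_1,a_2,b_1,b_2)$ be entire, with $|p(z)|\le Ce^{C|z|^2}$. Suppose that on $\mathbb R^4$ it is positive and $\log p+C|x|^2$ is convex. Put $H_{ij}=\partial_{a_i}\partial_{b_j}\log p$, and suppose $\det H\equiv0$ and $H_{11}\not\equiv0$. Set $h=H_{11}$, $\lambda=H_{21}/h$ and $\mu=H_{12}/h$. Then*

$$
\Theta:=h\,\lambda_{b_1}\mu_{a_1}\equiv0,
$$

*where the subscripts $a_i,b_j$ denote partial derivatives.*

*Proof.* Suppose $\Theta\not\equiv0$. All identities below are between meromorphic functions on $\mathbb C^4$. Put

$$
D_a=\partial_{a_2}-\lambda\partial_{a_1},\qquad D_b=\partial_{b_2}-\mu\partial_{b_1}.
$$

Since $H_{22}=\lambda\mu h$, equality of mixed partial derivatives gives

$$
D_ah=\lambda_{a_1}h,\qquad D_a\mu=0,\qquad D_b\lambda=0. \tag{6}
$$

In particular, $D_a$ and $D_b$ commute. For any coordinate derivative $\partial$,

$$
D_a\partial g=\partial D_ag+(\partial\lambda)g_{a_1},\qquad D_b\partial g=\partial D_bg+(\partial\mu)g_{b_1}. \tag{7}
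$$

**Step 1: A differential identity.** Equations (6) and (7) give

$$
D_a\log\Theta=3\lambda_{a_1}+\frac{(D_a\lambda)_{b_1}}{\lambda_{b_1}} .
$$

If $D_bg=0$, then $D_bg_{b_1}=\mu_{b_1}g_{b_1}$. This applies to both $g=\lambda$ and $g=D_a\lambda$, so $D_b$ annihilates the fraction. Also $D_b\lambda_{a_1}=\mu_{a_1}\lambda_{b_1}$. Hence $hD_bD_a\log\Theta=3\Theta$. With $G_{ij}=\partial_{a_i}\partial_{b_j}\log\Theta$, this reads

$$
H_{11}G_{22}-H_{12}G_{21}-H_{21}G_{12}+H_{22}G_{11}=3\Theta . \tag{8}
$$

**Step 2: $\Theta$ is entire.** It suffices to exclude a pole at a generic point of an irreducible hypersurface $\mathcal D$. By (6), exchanging $a_1$ and $a_2$ replaces $\lambda$ by $1/\lambda$, preserves $\mu$, and changes only the sign of $\Theta$. The analogous statement holds for $b_1,b_2$. We may therefore assume that $\lambda$ and $\mu$ are holomorphic at the point. If $p\ne0$ there, we are done.

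Otherwise $p$ is locally $w^k$ times a nonvanishing holomorphic function, where $k\ge1$, $\mathcal D=\{w=0\}$ and $dw\ne0$. If $\nabla_aw$ or $\nabla_bw$ vanishes identically on $\mathcal D$, then $w$ can be chosen to depend on one group only. In that case $H$ is holomorphic, and so is $\Theta$.

In the remaining case, $w^2H$ is holomorphic and equals $-k\,\nabla_aw\,\nabla_bw^\top\ne0$ on $\mathcal D$ near the point. Comparing with $H=h\,(1,\lambda)^\top(1,\mu)$ gives $w_{a_1}\ne0$ and $D_aw=0$ on $\mathcal D$. Thus $D_a\log p$ is holomorphic, and so is

$$
\partial_{b_1}D_a\log p=-\lambda_{b_1}\,\partial_{a_1}\log p .
$$

Since $\partial_{a_1}\log p$ has a simple pole, $\lambda_{b_1}$ vanishes on $\mathcal D$. By symmetry, so does $\mu_{a_1}$. These two zeros cancel the double pole of $h$.

**Step 3: $\Theta$ is a polynomial.** The functions $N_{ij}=p^2H_{ij}$ are entire of finite order and not identically zero. We have

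$$
\Theta=\Big(\frac{p_{a_2b_2}}{p_{a_2}}-\frac{p_{b_2}}p\Big)\frac{p_{a_2}}p\cdot\partial_{b_1}\log\frac{N_{21}}{N_{11}}\cdot\partial_{a_1}\log\frac{N_{12}}{N_{11}} .
$$

Vitter's lemma gives $m(r,\Theta)=O(\log r)$ along a sequence $r\to\infty$. Since $\log^+|\Theta|$ is subharmonic, the Poisson formula bounds it by $O(\log r)$ on the balls of radius $r/2$. Cauchy's estimates then show that $\Theta$ is a polynomial.

**Step 4: A contradiction on $\mathbb R^4$.** Take a narrow open real cone around a direction in which the leading homogeneous part of $\Theta$ is nonzero. Far out in this cone, $|\Theta|$ is bounded below and $G_{ij}=O(|x|^{-2})$. By (8), $\|H\|\ge c|x|^2$ there. The integral of $\|H\|$ over the real ball of radius $r$ is thus at least $c'r^6$ for large $r$.

On the other hand, $\Lambda=\log p+C|x|^2$ is convex and has at most quadratic growth, so $|\nabla\Lambda|=O(r)$ on that ball. Convexity also gives $|H_{ij}|\le\Delta\Lambda$. By the divergence theorem, the same integral is $O(r^4)$. This is a contradiction. ∎

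*Proof of Theorem 3.* Either alternative gives rank at most one by differentiation.

Conversely, suppose the rank is one, the case of rank zero being immediate. Write $p_O(x)=\mathbb E\,\varphi_\Omega(x-\tilde Y)$, where $\varphi_\Omega$ is the centered Gaussian density with covariance $\Omega$. This formula extends $p_O$ to an entire function bounded by $Ce^{C|z|^2}$. Moreover, $\log p_O+\frac12x^\top\Omega^{-1}x$ is a log-Laplace transform and hence convex. The growth and convexity hypotheses of Lemma 1 thus hold on every real affine subspace of dimension four.

Near a point where it is nonzero, write $\mathbf H_{A,B}=uv^\top$ with $u,v$ analytic. Suppose $u\wedge\partial_{b_j}u\equiv0$ for all $j$. Then the matrix $[\mathbf H_{A,B}(a,b),\ \mathbf H_{A,B}(a,b')]$ has rank at most one locally, and by analyticity everywhere. Integrating in $b$ gives the first alternative. Likewise, if $v\wedge\partial_{a_i}v\equiv0$ for all $i$, the second alternative holds.

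If neither holds, analyticity gives a point $(a^0,b^0)$ at which some $u\wedge\partial_{b_j}u$ and some $v\wedge\partial_{a_i}v$ are both nonzero. Restrict $p_O$ to the points

$$
(a^0+a_1\alpha_1+a_2\alpha_2,\ \ b^0+b_1\beta_1+b_2\beta_2).
$$

For generic real vectors $\alpha_1,\alpha_2,\beta_1,\beta_2$, each of $h$, $\lambda_{b_1}$ and $\mu_{a_1}$ is nonzero at the origin. This contradicts Lemma 1. ∎

### B.4 Proof of Corollary 3.1

Let $\mathbf s(a,z)=\nabla_a\log p_{A\mid Z}(a\mid z)$. The conditional densities and their derivatives are uniformly bounded, so $\nabla_a\log p_O(a,b)$ is the posterior mean of $\mathbf s(a,Z)$. Thus (2) implies the first alternative of Theorem 3.

Conversely, by Theorem 3 and symmetry, we may assume that $\nabla_a\log p_O(a,b)\in\mathbf u(a)+\mathbb R\mathbf V(a)$ for all $a,b$. For $w\perp\mathbf V(a)$, the bounded function

$$
g(z)=w^\top\big(\mathbf s(a,z)-\mathbf u(a)\big)\,p_{A\mid Z}(a\mid z)
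$$

satisfies $\mathbb E[g(Z)\mid Y_B]=0$. By completeness, $\mathbf s(a,Z)$ lies almost surely on a line. So for each $a$, its coordinates $s_i(a_i,Z)$ span a space of dimension at most one modulo constants.

For each $i$, some $s_i(a_i^*,Z)$ is nonconstant. Otherwise, taking rational $a_i$ and using continuity, $Y_i$ would be independent of $Z$. Put $\eta=s_1(a_1^*,\cdot)$. For $i\ne1$, every $s_i(a_i,Z)$ is affine in $\eta(Z)$. Every $s_1(a_1,Z)$ is affine in $s_2(a_2^*,Z)$, and hence in $\eta(Z)$. This gives (2), after redefining $\mathbf u$ and $\mathbf V$. ∎

### B.5 Proofs of Theorem 4 and Corollary 4.1

*Theorem 4.* Apply Theorem 2(3). No indicator belongs to a core, so the measurement noises are independent of $Y_S$. Hence $\operatorname{Cov}(Y_A,Y_B\mid Y_S)$ equals the conditional covariance of $(L_i,Q)$ and $(L_j,Q)$, with rows and columns scaled by the loadings. For nonzero loadings, its rank is $q$ if $\operatorname{Cov}(L_i,L_j\mid Q,Y_S)=0$, and $q+1$ otherwise.

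By (F2), this partial covariance vanishes generically exactly when $Q\cup S$ d-separates $L_i$ and $L_j$ in $\mathcal G^+$. Moralizing the ancestors of $\{L_i,L_j\}\cup Q\cup S$ and deleting $S$ produces $\mathcal M^*$. ∎

*Corollary 4.1(1).* Every component of $\mathcal M^*$ is a clique. Two latents with a common ancestor lie in one component for every $Q$. Two latents without one lie in different components when $Q=\emptyset$. ∎

*Corollary 4.1(2).* Let $W$ be the union of all free families, and suppose $W\subseteq F_v$. If a test's ancestral set contains $v$, then $W$ is already a clique of $\mathcal M$. Otherwise, the free nodes in that set are parents of $v$. They are roots, since a polytree has no triangles, and they lie in different components once $v$ is removed. In both cases $\mathcal M^*=\mathcal M$.

Conversely, suppose $W$ lies in no family. The incidence graph of nodes and families of a polytree is a tree, so every clique of the moral graph lies in a family. Hence some $L_i,L_j\in W$ are non-adjacent in the moral graph. The set $Q$ of all other latents d-separates them, but they are adjacent in $\mathcal M^*$. ∎

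## Appendix C: Limitations

All results concern exact population ranks. They do not bound the additional singular values, and thresholded versions of HRC may work well when those values are small. Equality in Theorem 2 is generic among unrestricted free mechanisms; for a restricted subclass, we claim only the upper bound. Theorem 3 removes genericity only at rank one.
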